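\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\O{\Omega}
\def\R{\mathbb{R}}
\def\bz{\bm{\zeta}}
\def\bn{\mathbf{n}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cJ{\mathcal{J}}
\def\fB{\mathfrak{B}}
\def\fC{\mathfrak{C}}
\def\fS{\mathfrak{S}}
\def\fW{\mathfrak{W}}
\def\fm{\mathfrak{m}}
\def\fM{\mathfrak{M}}
\def\sD{\mathsf{D}}
\def\sE{\mathsf{E}}
\def\sJ{\mathsf{J}}
\def\sQ{\mathsf{Q}}
\def\tO{\widetilde{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\trinorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}

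\begin{document}

\title[Multigrid for Advection-Dominated Optimal Control]{Robust Multigrid Methods of Nearly Linear Complexity for Stabilized Discontinuous Galerkin Discretizations of Advection-Dominated Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We construct multigrid methods for piecewise linear discontinuous Galerkin discretizations of a distributed optimal control problem on quasi-uniform meshes in two and three dimensions. The state equation has diffusion $\varepsilon\in(0,1]$, a positive effective reaction, and a Lipschitz velocity that may recirculate. We treat centered and upwind fluxes at bounded cell P\'eclet numbers. At all cell P\'eclet numbers we treat schemes that penalize the jumps of the function and of its gradient, and the plain upwind scheme on meshes transversal to the flow. For global control and observation we prove a contraction number of at most $\frac12$, uniformly in $\varepsilon$, the mesh size $h$ and the regularization parameter $\beta$. With $N$ unknowns, the set-up and each iteration need $N\log^{O(1)}N$ operations and $\log^{O(1)}N$ parallel time. For arbitrary measurable control and observation sets we prove nearly linear total work whenever $\beta\ge\min(h,h^2/\varepsilon)^2$. At large cell P\'eclet numbers this second result requires that the velocity be small only on a small set.
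\end{abstract}

\maketitle

\section{Introduction}

This paper is about fast solvers for the following optimal control problem. Let $\O\subset\R^n$ ($n=2,3$) be a bounded polygonal or polyhedral Lipschitz domain. Let $\omega_c,\omega_o\subset\O$ be measurable sets with characteristic functions $\chi_c,\chi_o$, and let $y_d\in L_2(\O)$ and $\beta>0$. Minimize
\begin{equation}\label{eq:cost}
\frac12\|y-y_d\|^2_{L_2(\omega_o)}+\frac\beta2\|u\|^2_{L_2(\omega_c)}
\end{equation}
over all $(y,u)\in H^1_0(\O)\times L_2(\omega_c)$ such that
\begin{equation}\label{eq:state}
-\varepsilon\Delta y+\bz\cdot\nabla y+\gamma y=\chi_cu\quad\text{in }\O.
\end{equation}
Here $0<\varepsilon\le1$, $\bz\in[W^{1,\infty}(\O)]^n$, $\gamma\in L_\infty(\O)$ and
\begin{equation}\label{eq:coer}
\gamma-\tfrac12\nabla\cdot\bz\ge\gamma_0>0.
\end{equation}
We discretize \eqref{eq:state} by a piecewise linear discontinuous Galerkin (DG) method with $N$ unknowns on a quasi-uniform mesh of size $h$.

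For $\varepsilon=1$, convex $\O$ and $\omega_c=\omega_o=\O$, Liu \cite{Liu} proved that a $W$-cycle algorithm is robust in $h$ and $\beta$, extending \cite{BLS}. That paper ends by asking for a preconditioner that makes multigrid robust when advection dominates. For a spline discretization, Mardal, Sogn and Takacs \cite{MST} ask for a multigrid method that is also robust in the observation set.

We answer these questions for three classes of DG methods, specified in Assumption~\ref{ass}:
\begin{itemize}
\item centered or upwind fluxes when $\varepsilon\gtrsim h$, which includes the scheme of \cite{Liu};
\item penalization of the jumps of the function and of its gradient, for all $\varepsilon$;
\item the plain upwind scheme, for all $\varepsilon$, on meshes transversal to the flow.
\end{itemize}
The first two classes allow closed streamlines, stagnation points and any orientation of the mesh. Write $\tO(X)$ for $O(X\log^cN)$ with an absolute exponent $c$, and let
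\begin{equation}\label{eq:taustar}
\tau_*=\min(h,h^2/\varepsilon).
\end{equation}
For these DG methods we prove two results.

\smallskip
\noindent{\bf Global control and observation} (Theorem~\ref{thm:global}). If $\omega_c=\omega_o=\O$, an iteration with a block-diagonal multigrid preconditioner halves the error at each step, for every $\beta>0$. The set-up and each step need $\tO(N)$ operations and $\tO(1)$ parallel time.

\smallskip
\noindent{\bf Arbitrary control and observation sets} (Theorem~\ref{thm:local}). Suppose that $\beta\ge\tau_*^2$ and that, for some fixed $c_0>0$,
\begin{equation}\label{eq:slow}
\varepsilon\ge c_0h\qquad\text{or}\qquad|\{x\in\O:|\bz(x)|\le t\}|\le c_0^{-1}t^{2/3}\quad\forall t>0.
\end{equation}
Then a $W$-cycle algorithm solves the discrete problem to accuracy $\delta$ in $\tO(N\log^2(2/\delta))$ operations, uniformly over all measurable $\omega_c$ and $\omega_o$.
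\smallskip

For $\varepsilon=1$ the condition $\beta\ge\tau_*^2$ is the fine-level regime $\beta^{\frac12}h^{-2}\ge1$ of \cite{Liu}. The second alternative in \eqref{eq:slow} allows nondegenerate stagnation points and no-slip walls with nonzero shear.

To our knowledge, neither statement was known for advection-dominated problems. Pearson and Wathen \cite{PW} reduce the global problem to shifted state equations, and we use their estimate. Liu and Simoncini \cite{LS} solve those equations for the upwind DG method by multigrid with downwind ordering, and demonstrate the robustness of that multigrid method numerically. For the state equation alone, the robust convergence proof of Olshanskii and Reusken \cite{OR} needs a constant velocity aligned with the grid. The directed Laplacian solvers of \cite{Cohen} need a sign pattern that piecewise linear DG matrices lack. Saunier et al.\ \cite{Saunier} use clusters aligned with a nonvanishing flow to obtain P\'eclet-robust hierarchical matrix approximability. Their tubes are the closest precedent for our coarse cells. For local observation and global control, the $\beta$-robust preconditioners of \cite{MNN,MST} leave a fourth order problem to be solved. The bounds of \cite{HH} for symmetric state equations are independent of both sets but depend on $\beta$.

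Our main idea is to coarsen with respect to a time scale $\tau$. During a time $\tau$, the discrete state operator $A$ carries information along the flow and spreads it over the width $\max\{(\varepsilon\tau)^{\frac12},(h^3\tau)^{\frac14}\}$. We group the elements into curved cells of this shape and let $P$ be the projection onto cellwise constants. We show that $(A+\tau^{-1}P)^{-1}$ has norm $O(\tau)$ and decays exponentially from cell to cell, uniformly in $\varepsilon$ and $h$ and up to the boundary. Doubling $\tau$ repeatedly then gives an exact multilevel formula for $A^{-1}$ with nearly sparse, well-conditioned level matrices.

Several ingredients are borrowed. Penalized block averages come from Ba{\l}aban's work on lattice Green's functions \cite{Balaban}, and the resulting bases are related to those of \cite{MP,Owhadi}. We compute the bases by probing with colored right-hand sides, as in \cite{SO}. The weighted estimates follow the tradition of \cite{CT,JSW,Guzman}, and the width $h^{\frac34}$ appears in \cite{JSW} for a modified streamline diffusion method. The $W$-cycle combines the extrapolation of \cite{MT} with the idea of updating different terms at different rates \cite{KB,ZJ}.

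Section~\ref{sec:cont} describes the geometry of the flow. Section~\ref{sec:disc} introduces the DG methods and their local estimates, and Section~\ref{sec:mg} presents the algorithms. The approximation and localization properties are proved in Section~\ref{sec:approx} and the main theorems in Section~\ref{sec:conv}. Section~\ref{sec:concl} lists what remains open. Two technical proofs are deferred to Appendices~\ref{app:product} and~\ref{app:cells}.

Constants, including those hidden in $\lesssim$, $\approx$ and $\tO$, may depend on $\O$, on the bounds for $\bz$ and $\gamma$, on $\gamma_0$ and $c_0$, on the penalty parameters, and on the shape regularity and quasi-uniformity of the mesh. They never depend on $\varepsilon,h,\beta,\omega_c$ or $\omega_o$. We assume that $h$ is smaller than such a constant, since otherwise $N$ is bounded and a direct solver can be used. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L_2(\O)$ inner product and norm, with a subscript for other sets. Operator norms and transposes refer to this inner product. \emph{Work} counts operations in exact real arithmetic, including comparisons, rounding, square roots and evaluations of $\bz$. \emph{Depth} is the running time on a parallel random access machine.

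\section{Continuous Problem}\label{sec:cont}

We take $\bz$ to be given as a compactly supported field on $\R^n$, with $L\ge1$ bounding both $|\bz|$ and its Lipschitz constant. By Gronwall's inequality its flow $X_t$ satisfies
\begin{equation}\label{eq:gronwall}
|X_tx-X_ty|\le e^{L|t|}|x-y|,\qquad|\bz(X_tx)-\bz(x)|\le(e^{L|t|}-1)|\bz(x)|.
\end{equation}
A \emph{time scale} is a number $\tau\in[\tau_*,1/(3L)]$. Its width is
\begin{equation}\label{eq:H}
H=H(\tau)=\max\{(\varepsilon\tau)^{\frac12},(h^3\tau)^{\frac14}\}.
\end{equation}
Note that $h=H(\tau_*)\le H\le1$.

We use a control distance in the sense of \cite{NSW}. Let $d_\tau(x,y)$ be the infimum of all $r$ for which an absolutely continuous path $p:[0,r]\to\R^n$ joins $x$ to $y$ and satisfies
\[
p'=a\tau\bz(p)+H\mathbf b,\qquad|a|\le1,\quad|\mathbf b|\le1,
\]
for some measurable functions $a$ and $\mathbf b$. This is a metric. Comparing the admissible velocities gives
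\begin{equation}\label{eq:double}
\tfrac12d_\tau\le d_{2\tau}\le2^{-\frac14}d_\tau.
\end{equation}

\begin{lemma}\label{lem:metric}
We have $d_\tau(x,y)\le|t|/\tau+|X_tx-y|/H$ for all $t$. Conversely, if $d_\tau(x,y)\le\varrho\le1/(L\tau)$, then $|X_tx-y|\le3\varrho H$ for some $|t|\le\varrho\tau$.
\end{lemma}

\begin{proof}
For the first claim, follow the streamline and then a straight segment. For the second, take an admissible path and put $t(s)=\tau\int_0^sa$. Gronwall's inequality gives $|p(r)-X_{t(r)}x|\le rHe^{L\tau r}$. Now let $r$ decrease to $d_\tau(x,y)$.
\end{proof}

We call a set $\cN\subset\O$ \emph{separated} at scale $\tau$ if $d_\tau(x,y)\gtrsim1$ for all distinct $x,y\in\cN$.

\begin{lemma}\label{lem:count}
Let $\cN$ be separated at scale $\tau$.
\begin{itemize}
\item[(a)] A $d_\tau$-ball of radius $\varrho\le1/(L\tau)$ contains $O((1+\varrho)^{n+1})$ points of $\cN$.
\item[(b)] $\sum_{x\in\cN}(1+\tau|\bz(x)|/H)\lesssim H^{-n}$.
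\item[(c)] If \eqref{eq:slow} holds, then $\#\cN\lesssim h^{-n}\tau_*/\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c\le1$ be a fixed number smaller than a quarter of the separation constant.

(a) Let $x$ be the center of the ball, and take times $t_i\in[-\varrho\tau,\varrho\tau]$ with spacing $c\tau$. By Lemma~\ref{lem:metric} and \eqref{eq:gronwall}, each point of the ball is within $d_\tau$-distance $c$ of one of the Euclidean balls $B(X_{t_i}x,9\varrho H)$. Cover these by balls of radius $cH$. This yields a cover by $O((1+\varrho)^{n+1})$ sets of $d_\tau$-diameter at most $4c$.

(b) The tubes $\{X_tx+z:|t|\le c\tau,\ |z|\le cH\}$, $x\in\cN$, are disjoint and lie in a fixed bounded set. By \eqref{eq:gronwall}, the streamline advances in the direction of $\bz(x)$ with speed at least $|\bz(x)|/2$. Hence the tube has volume $\gtrsim H^{n-1}(H+\tau|\bz(x)|)$.

(c) If $\varepsilon\gtrsim h$, then (b) gives $\#\cN\lesssim H^{-n}\le h^{2-n}/(\varepsilon\tau)\lesssim h^{-n}\tau_*/\tau$. Otherwise we may assume $\varepsilon\le h$ and the second alternative in \eqref{eq:slow}. Then $\tau_*=h$ and $H\le\tau$.

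For $t=2^iH/\tau$, $i\ge0$, consider the points with $t\le H/\tau+|\bz(x)|<2t$. They exist only for $t\lesssim1$. Their tubes have volume $\gtrsim H^{n-1}\tau t$ and lie in the balls $B(x,Ct)$. On each such ball $|\bz|\lesssim t$, and a fixed fraction of it lies in $\O$. By the Vitali covering lemma and \eqref{eq:slow}, the union of these balls has measure $\lesssim t^{\frac23}$. So there are $O(t^{-\frac13}H^{1-n}/\tau)$ such points. Summing over $i$ gives
\[
\#\cN\lesssim\tau^{-\frac23}H^{-\frac43}H^{2-n}\le\tau^{-\frac23}(h^3\tau)^{-\frac13}h^{2-n}=h^{1-n}/\tau.\qedhere
\]
\end{proof}

\section{Discrete Problem}\label{sec:disc}

Let $\cT_h$ be a shape regular, quasi-uniform, conforming simplicial mesh of $\O$ with largest diameter $h$. Its faces form the set $\cE_h$ and its interior faces the set $\cE_h^i$. Each face $e$ has diameter $h_e$ and a unit normal $\bn$, which points from $T^+$ to $T^-$ or out of $\O$. We put $[v]=v^+-v^-$ and $\{v\}=(v^++v^-)/2$ on interior faces, and $[v]=\{v\}=v$ on boundary faces. Let $V_h$ be the space of discontinuous piecewise linear functions, $N=\dim V_h\approx h^{-n}$, and let $\Pi_h$ be the $L_2$ projection onto $V_h$.

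\subsection{Discontinuous Galerkin methods}
Let $a_h=\varepsilon a_h^{\rm sip}+a_h^{\rm ar}+s_h$, where
\begin{align*}
a_h^{\rm sip}(v,w)&=\sum_{T\in\cT_h}(\nabla v,\nabla w)_T+\sigma\sum_{e\in\cE_h}h_e^{-1}([v],[w])_e\\
&\qquad-\sum_{e\in\cE_h}\big((\{\bn\cdot\nabla v\},[w])_e+(\{\bn\cdot\nabla w\},[v])_e\big),\\
a_h^{\rm ar}(v,w)&=\sum_{T\in\cT_h}(\bz\cdot\nabla v+\gamma v,w)_T-\sum_{e\in\cE_h^i}(\bz\cdot\bn[v],\{w\})_e+((\bz\cdot\bn)_-v,w)_{\partial\O},\\
s_h(v,w)&=\sum_{e\in\cE_h^i}\big((\kappa[v],[w])_e+\kappa'h^2([\nabla v],[\nabla w])_e\big).
\end{align*}
Here $t_-=\max(-t,0)$, the function $\kappa\ge0$ on the faces is bounded, $\kappa'\ge0$ is a constant, and $\sigma$ is large enough for \eqref{eq:localcoer} below.

\begin{assumption}\label{ass}
One of the following holds with a fixed $c_0>0$.
\begin{itemize}
\item[(A1)] $\varepsilon\ge c_0h$.
\item[(A2)] $\kappa\ge c_0$ and $\kappa'\ge c_0$.
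\item[(A3)] $\kappa=\frac12|\bz\cdot\bn|$, $\kappa'=0$, and the mesh is \emph{transversal}. This means that any two elements with a common face are joined by a chain of at most $1/c_0$ elements, in which consecutive elements share a face where $|\bz\cdot\bn|\ge c_0$.
\end{itemize}
\end{assumption}

\begin{remark}
The choice $s_h=0$ is the centered scheme of \cite{Liu}. Case (A2) combines the jump stabilization of \cite{BMS} with the edge stabilization of \cite{BH}. Case (A3) is the upwind scheme used in \cite{LH,LS}. It permits individual faces to be parallel to the flow, but it excludes stagnation points. Assumption~\ref{ass} is in force from now on.
\end{remark}

For $v\in V_h$ let $|v|_{1,T}^2=\|\nabla v\|_T^2+h^{-1}\|[v]\|_{\partial T}^2$. With $\sum'$ running over the interior faces of $T$, define the local dissipation and the local jumps by
\begin{align*}
\sD_T&=\varepsilon|v|_{1,T}^2+{\sum}'\big(\|\kappa^{\frac12}[v]\|_e^2+\kappa'h^2\|[\nabla v]\|_e^2\big)+\||\bz\cdot\bn|^{\frac12}v\|^2_{\partial T\cap\partial\O},\\
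\sJ_T&={\sum}'\big(\|[v]\|_e^2+h^2\|[\nabla v]\|_e^2\big).
\end{align*}
Integration by parts gives $a_h(v,v)=\sum_T\sQ_T$, where
\begin{align*}
\sQ_T={}&\varepsilon\|\nabla v\|_T^2+\varepsilon\sum_{e\subset\partial T}w_e\big(\sigma h_e^{-1}\|[v]\|_e^2-2(\bn\cdot\nabla v|_T,[v])_e\big)+((\gamma-\tfrac12\nabla\cdot\bz)v,v)_T\\
&+\tfrac12{\sum}'\big(\|\kappa^{\frac12}[v]\|_e^2+\kappa'h^2\|[\nabla v]\|_e^2\big)+\tfrac12\||\bz\cdot\bn|^{\frac12}v\|^2_{\partial T\cap\partial\O},
\end{align*}
with $w_e=\frac12$ on interior faces and $w_e=1$ on boundary faces. If $\sigma$ exceeds a threshold that depends only on the shape regularity, the discrete trace inequality yields
\begin{equation}\label{eq:localcoer}
c\,\sD_T+\gamma_0\|v\|_T^2\le\sQ_T\lesssim\sD_T+\|v\|_T^2
\end{equation}
with $c>0$. Define $A:V_h\to V_h$ by $(Av,w)=a_h(v,w)$. By \eqref{eq:localcoer} and inverse estimates,
\begin{equation}\label{eq:Anorm}
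(Av,v)\ge\gamma_0\|v\|^2,\qquad\|A\|\lesssim\tau_*^{-1}\lesssim N.
\end{equation}

\subsection{Optimality systems}
We extend controls by zero outside $\omega_c$. The discrete problem is to find the minimizer $\bar u\in L_2(\omega_c)$ of
\begin{equation}\label{eq:Jh}
\cJ_h(u)=\tfrac12\|\chi_o(A^{-1}\Pi_hu-y_d)\|^2+\tfrac\beta2\|u\|^2.
\end{equation}
The input of our algorithms consists of the mesh, the field $\bz$, the matrix of $a_h$, the element mass matrices with weights $\chi_c$ and $\chi_o$, and $\Pi_h(\chi_oy_d)$.

If $\omega_c=\omega_o=\O$, we scale the variables as in \cite{Liu}. The optimal state is $\beta^{-\frac14}y$ and $\bar u=-\beta^{-\frac34}p$, where $(p,y)\in V_h\times V_h$ solves
\begin{equation}\label{eq:saddle}
\fB(p,y):=(\beta^{\frac12}A^tp-y,\,-p-\beta^{\frac12}Ay)=(-\beta^{\frac14}\Pi_hy_d,0).
\end{equation}
The cross terms in $\|\fB(p,y)\|^2$ cancel, so that
\begin{equation}\label{eq:graph}
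\trinorm{(p,y)}^2:=\|\fB(p,y)\|^2=\|p\|^2+\beta\|A^tp\|^2+\|y\|^2+\beta\|Ay\|^2.
\end{equation}
Since $2\beta^{\frac12}a_h(y,y)\le\|y\|^2+\beta\|Ay\|^2$, and likewise for $p$, this norm controls the $\beta$-weighted energy norm.

For general sets let $\cH=\chi_cV_h\times\chi_oV_h$, with the $L_2$ inner product. For a linear operator $G$ on $V_h$ define $\fS[G]:\cH\to\cH$ by
\begin{equation}\label{eq:S}
\fS[G](x_1,x_2)=\beta^{-\frac12}(\chi_cG^t\Pi_hx_2,\,-\chi_oG\Pi_hx_1).
\end{equation}
This operator is skew-symmetric, depends linearly on $G$, and has norm at most $\beta^{-\frac12}\|G\|$. Let $y_d'$ be the orthogonal projection of $\chi_oy_d$ onto $\chi_oV_h$. The first order condition for \eqref{eq:Jh} states that $\bar x=(\beta^{\frac12}\bar u,\chi_oA^{-1}\Pi_h\bar u-y_d')$ belongs to $\cH$ and solves
\begin{equation}\label{eq:skew}
\bar x+\fS[A^{-1}]\bar x=f:=(0,-y_d').
\end{equation}

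\subsection{Local estimates}
Fix a time scale $\tau$. We write $\omega_T$ for the set of elements within distance $Ch$ of $T$, and $v_T$ for the linear polynomial that agrees with $v$ on $T$. For any ball $B$ of radius $\approx h$ within distance $Ch$ of $e\in\cE_h^i$, scaling gives
\begin{equation}\label{eq:polyjump}
\|[v]\|_e^2+h^2\|[\nabla v]\|_e^2\approx h^{-1}\|v_{T^+}-v_{T^-}\|_B^2.
\end{equation}
We also have the inverse estimates
\begin{equation}\label{eq:Jinv}
\sJ_T\lesssim h\sum_{T'\in\omega_T}|v|_{1,T'}^2,\qquad\sJ_T\lesssim h^{-1}\sum_{T'\in\omega_T}\|v\|_{T'}^2.
\end{equation}
The following lemma is the only place where Assumption~\ref{ass} is used.

\begin{lemma}\label{lem:jumps}
For $v\in V_h$ we have $\sJ_T\lesssim\sum_{T'\in\omega_T}(\sD_{T'}+\tau\|Av\|_{T'}^2+\|v\|_{T'}^2)$.
\end{lemma}

\begin{proof}
This is trivial under (A2), and it follows from \eqref{eq:Jinv} if $\varepsilon\gtrsim h$. It remains to consider (A3) with $\varepsilon\le h$, in which case $h\le\tau$.

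Let $\bz_T$ be the value of $\bz$ at the barycenter of $T$. Test $Av$ with the function that equals $\bz_T\cdot\nabla v$ on $T$ and vanishes elsewhere. Using $|\bz-\bz_T|\lesssim h$, $\varepsilon^2/h\le\varepsilon$ and inverse estimates, we find
\[
h\|\bz_T\cdot\nabla v\|_T^2\lesssim h\|Av\|_T^2+h\|v\|_T^2+\sum_{T'\in\omega_T}\sD_{T'}.
\]
Let $e$ be an interior face on which $|\bz\cdot\bn|\ge c_0$. Then $\|[v]\|_e^2\lesssim\sD_{T^+}$. The constant vector $[\nabla v]$ is controlled by its tangential part, which is the tangential gradient of $[v]$, together with its product with $\bz$ at one point of $e$. Hence
\[
h^2\|[\nabla v]\|_e^2\lesssim\|[v]\|_e^2+h\sum_\pm\big(\|\bz_{T^\pm}\cdot\nabla v\|_{T^\pm}^2+\|v\|_{T^\pm}^2\big).
\]
This bounds the contribution of $e$. For any other interior face, use \eqref{eq:polyjump} and the triangle inequality along the chain in (A3).
\end{proof}

Next we need a smoothing operator. Let $\{\theta_T\}$ be a smooth partition of unity on $\O$, with $\theta_T$ supported within distance $2h$ of $T$ and $|\nabla^i\theta_T|\lesssim h^{-i}$. Put $E_hv=\sum_T\theta_Tv_T\in H^2(\O)$. On $T$ we have $E_hv-v=\sum_{T'}\theta_{T'}(v_{T'}-v_T)$. Since $\O$ is Lipschitz, two elements at distance $O(h)$ are joined by a face-connected chain of bounded length. Therefore \eqref{eq:polyjump} implies
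\begin{equation}\label{eq:Eh}
\sum_{i=0}^2h^{2i}|v-E_hv|_{H^i(T)}^2\lesssim h\sum_{T'\in\omega_T}\sJ_{T'}.
\end{equation}
The local energy at scale $\tau$ is
\[
\sE_T=\tau^{-1}\big(\|v\|_T^2+H^2\|\nabla v\|_T^2\big)+\sD_T+\sJ_T.
\]
Either $H^2=\varepsilon\tau$, or $H^2\le H^4/h^2=h\tau$. Using \eqref{eq:Jinv} in the first case, we get $H^2h^{-1}\sum_T\sJ_T\lesssim\tau\sum_T\sE_T$ in both. Hence
\begin{equation}\label{eq:Eh2}
\|E_hv\|^2+H^2\|\nabla E_hv\|^2+(H/h)^2\|v-E_hv\|^2\lesssim\tau\sum_T\sE_T.
\end{equation}

A smooth function $\varphi$ on $\R^n$ is \emph{admissible} if
\[
\tau|\bz\cdot\nabla\varphi|+H|\nabla\varphi|+H^2|\nabla^2\varphi|\le1.
\]
For a function $\Theta$, we denote by $\Theta_T$ its value at the barycenter of $T$.

\begin{lemma}\label{lem:energy}
Let $\varphi$ be admissible and $\Theta=e^{2\lambda\varphi}$, where $|\lambda|$ is at most a sufficiently small constant. Then
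\[
\sum_T\Theta_T\sE_T\lesssim\sum_T\Theta_T\big(\sD_T+\tau\|Av\|_T^2+\tau^{-1}\|v\|_T^2\big)\quad\forall v\in V_h.
\]
\end{lemma}

\begin{proof}
Since $h\le H$, the weight varies by a bounded factor on $\omega_T$. So Lemma~\ref{lem:jumps} bounds the terms $\sJ_T$, and only the gradient term remains. It is at most $\sD_T$ if $H^2=\varepsilon\tau$.

Otherwise $H^4=h^3\tau$. We use the interpolation inequality $H\|\nabla w\|\lesssim\|w\|+H^2\|\nabla^2w\|$, valid for $w\in H^2(\O)$ and $H\le1$ \cite[Theorem 5.2]{AF}. Apply it to $w=\psi E_hv$ with $\psi=e^{\lambda\varphi}$, and absorb the term $C|\lambda|H\|\psi\nabla E_hv\|$. By \eqref{eq:Eh} and \eqref{eq:Jinv},
\[
H^2\|\psi\nabla E_hv\|^2\lesssim\|\psi E_hv\|^2+H^4\|\psi\nabla^2E_hv\|^2\lesssim\|\psi v\|^2+\tau\sum_T\Theta_T\sJ_T.
\]
Replacing $\nabla E_hv$ by the piecewise gradient of $v$ adds $CH^2h^{-1}\sum_T\Theta_T\sJ_T$, and $H^2h^{-1}\le\tau$.
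\end{proof}

The width \eqref{eq:H} is dictated by the following discrete product rule, which is proved in Appendix~\ref{app:product}. Note that it requires no bound on $\tau\bz\cdot\nabla\Theta$.

\begin{lemma}\label{lem:product}
Let $\Theta$ be smooth on $\R^n$, and let $g_T$ be the maximum of $H|\nabla\Theta|+H^2|\nabla^2\Theta|$ over $T$ and its face neighbors. Then
\[
\Big|(Av,\Theta v)+\tfrac12(\bz\cdot\nabla\Theta,v^2)-\sum_T\Theta_T\sQ_T\Big|\lesssim\sum_Tg_T\sE_T\quad\forall v\in V_h.
\]
\end{lemma}

\section{Multigrid Methods}\label{sec:mg}

\subsection{Set-up}
Let $\eta,\lambda_1\in(0,1]$ be the constants of Lemmas~\ref{lem:poincare} and~\ref{lem:R} below, and let $C_0$ be a sufficiently large constant, fixed in Appendix~\ref{app:cells}. Put
\[
\ell=2+12\lambda_1^{-1}\log N,\qquad\tau_k=2^kC_0\tau_*.
\]
Let $K$ be the largest integer with $\tau_K\le1/(100L\ell)$. Then $K\lesssim\log N$ and $\tau_K\approx1/\log N$. We write $d_k=d_{\tau_k}$. Larger values of $k$ correspond to \emph{coarser} levels. A \emph{cell} is a union of elements.

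\begin{lemma}\label{lem:cells}
With work $\tO(N)$ and depth $\tO(1)$ one can compute nested partitions $\cP_1=\cT_h,\cP_2,\dots,\cP_K$ of $\O$ into cells, and for each $Q\in\cP_k$ a center $x_Q\in Q$, a color, and a patch $U_Q$ made of cells of $\cP_k$, with the following properties.
\begin{itemize}
\item[(a)] We have $h\le\eta H(\tau_k)$. The cells have $d_k$-diameter at most $\eta$, and their centers are separated at scale $\tau_k$.
\item[(b)] $d_k(Q,\O\setminus U_Q)\ge\ell-2$, and $d_k(Q',U_Q)\ge\ell-2$ if $Q'\ne Q$ has the color of $Q$.
\item[(c)] There are $\tO(1)$ colors. Each patch contains $\tO(1)$ cells, and each cell lies in $\tO(1)$ patches.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:cells}.

Let $V_k\subset V_h$ be the space of functions that are constant on the cells of $\cP_k$. We use the orthonormal basis $1_Q=|Q|^{-\frac12}\chi_Q$. Let $P_k$ be the $L_2$ projection onto $V_k$, and put $P_{K+1}=0$. Define
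\begin{equation}\label{eq:Rk}
R_k=(A+\tau_k^{-1}P_k)^{-1},\qquad1\le k\le K+1,
\end{equation}
so that $R_{K+1}=A^{-1}$. For $1\le k\le K$, the transfer operators $\Phi_k,\Psi_k:V_k\to V_h$ and the level operator $Z_k:V_k\to V_k$ are
\[
\Phi_k=R_k|_{V_k},\qquad\Psi_k=R_k^t|_{V_k},\qquad Z_k=\tau_k(I+P_{k+1})-P_k\Phi_k.
\]

\begin{lemma}\label{lem:identity}
Let $B_k=\tau_k^{-1}(P_k-\frac12P_{k+1})$. Then $Z_k^{-1}=B_k+B_kR_{k+1}B_k$ on $V_k$. With $D_0=R_1$ and $D_k=\Phi_kZ_k^{-1}\Psi_k^t$ we have
\begin{equation}\label{eq:sum}
R_k=D_0+\dots+D_{k-1},\qquad1\le k\le K+1.
\end{equation}
\end{lemma}

\begin{proof}
Since $B_k=R_k^{-1}-R_{k+1}^{-1}$, we have $R_{k+1}-R_k=R_kB_kR_{k+1}=R_{k+1}B_kR_k$. On $V_k$, the inverse of $B_k$ is $\tau_k(I+P_{k+1})$. Hence
\[
Z_k(B_k+B_kR_{k+1}B_k)=I+P_k(R_{k+1}-R_k-R_kB_kR_{k+1})B_k=I\quad\text{on }V_k.
\]
Finally, $R_{k+1}-R_k=R_k(B_k+B_kR_{k+1}B_k)R_k=D_k$.
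\end{proof}

\subsection{Computation of the hierarchy}\label{sec:hier}
Our smoother is Richardson's iteration for the normal equations. Given bounds $\|Z\|\le a$ and $\|Z^{-1}\|\le b$, put
\[
Z^\sharp=a^{-2}\sum_{i=0}^{m-1}(I-a^{-2}Z^tZ)^iZ^t,\qquad m=\lceil20(ab)^2\log N\rceil.
\]
Then $\|I-Z^\sharp Z\|\le N^{-20}$ and $\|I-ZZ^\sharp\|\le N^{-20}$. In all our uses $ab\lesssim\log N$, so that $m=\tO(1)$.

Let $\tilde D_0=(A+\tau_1^{-1}P_1)^\sharp$ and write $\tilde R_k=\tilde D_0+\dots+\tilde D_{k-1}$. For $k=1,\dots,K$ we construct $\tilde D_k$ in three steps.

\smallskip
\noindent{\em Defect Correction.}\quad Let $\hat R_k=\sum_{i=0}^2(I-\tilde R_kR_k^{-1})^i\tilde R_k$. The operator $R_k^{-1}=A+\tau_k^{-1}P_k$ is available exactly.

\smallskip
\noindent{\em Probing.}\quad For each color, let $g$ be the sum of the $1_Q$ of that color, and compute $\hat R_kg$ and $\hat R_k^tg$. For each such $Q$, store their restrictions to $U_Q$ as the columns $\tilde\Phi_k1_Q$ and $\tilde\Psi_k1_Q$.

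\smallskip
\noindent{\em Level Operator.}\quad Assemble $P_k\tilde\Phi_k$ and put
\[
\tilde Z_k=\tau_k(I+P_{k+1})-P_k\tilde\Phi_k,\qquad\tilde D_k=\tilde\Phi_k\tilde Z_k^\sharp\tilde\Psi_k^t.
\]

The operators $\tilde D_k$, $\tilde R_k$ and $\hat R_k$ are applied to vectors but never assembled. The hierarchy does not depend on $\beta$, $\omega_c$ or $\omega_o$.

\subsection{A block-diagonal preconditioner}
Let $\mu=\beta^{-\frac12}$ and $G_\beta=I+\beta^{\frac12}A$. If $\mu\tau_1>1$, put $M_\beta=G_\beta^\sharp$. Otherwise let $k\le K$ be the largest index with $\mu\tau_k\le1$, and put
\[
M_\beta=\mu\tilde R_k\big((A+\mu I)\tilde R_k\big)^\sharp.
\]
The preconditioner is $\fC^{-1}=\diag(M_\beta^tM_\beta,M_\beta M_\beta^t)$. For a system $\fB x=F$ such as \eqref{eq:saddle} we iterate
\begin{equation}\label{eq:iter}
x_{j}=x_{j-1}+\tfrac43\fC^{-1}\fB^t(F-\fB x_{j-1}).
\end{equation}
This has the form of the pre-smoothing step in \cite{Liu}.

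\subsection{$W$-cycle algorithm}\label{sec:wcycle}
We now turn to \eqref{eq:skew}. Let $W_0=V_h$. For $1\le k\le K$, let $W_k$ be spanned by the restrictions, to the cells of $\cP_k$, of all columns of $\tilde\Phi_i$ and $\tilde\Psi_i$ with $k\le i\le K$. Since the partitions are nested, the spaces $\cH_k=\chi_cW_k\times\chi_oW_k$ satisfy
\[
\cH=\cH_0\supset\cH_1\supset\dots\supset\cH_K.
\]
Let $\pi_k$ be the orthogonal projection onto $\cH_k$. The operator $S_k=\fS[\tilde D_k]$ is skew-symmetric with range in $\cH_k$, so $S_k=\pi_kS_k\pi_k$. Choose $\Lambda>0$ with
\begin{equation}\label{eq:Lambda}
\|S_k\|\le2^k\Lambda,\qquad0\le k\le K,
\end{equation}
and put $\nu_k=2^{k+1}\Lambda$ and $\rho_k=1+\nu_0+\dots+\nu_k$.

Each level stores its last output $a_k$ and the output $a_k'$ before that. These vectors are kept from one call to the next. For $g\in\cH_k$, the call $MG_W(k,g)$ has three steps.

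\smallskip
\noindent{\em Extrapolation.}\quad Compute $r=g+\nu_ka_k-S_k(2a_k-a_k')$.

\smallskip
\noindent{\em Coarse Level Calls.}\quad If $k=K$, put $a=r/\rho_K$. Otherwise call $MG_W(k+1,\pi_{k+1}r)$ twice, with outputs $z_1$ and $z_2$, and put
\[
a=\rho_k^{-1}(r-\pi_{k+1}r)+\tfrac12(z_1+z_2).
\]

\noindent{\em Update.}\quad Replace $(a_k,a_k')$ by $(a,a_k)$ and return $a$.

\smallskip
Let $M=\lceil16(K+1)\Lambda\rceil$. For $g\in\cH$ we define $\fW g$ as follows: set all stored vectors to zero, call $MG_W(0,g)$ a total of $M$ times, and average the outputs. The operator $\fW$ is linear.

\section{Approximation and Localization Properties}\label{sec:approx}

In this section $\tau$ is a time scale, $\cP$ is a partition of $\O$ into cells with chosen points $x_Q\in Q$, and $P$ is the $L_2$ projection onto cellwise constants.

\subsection{Approximation property}

\begin{lemma}\label{lem:poincare}
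There is a constant $\eta\in(0,1]$ such that, if $h\le\eta H$ and all cells have $d_\tau$-diameter at most $\eta$, then
\begin{equation}\label{eq:poincare}
\|v-Pv\|\le\tfrac14\big(\|v\|+\tau\|Av\|\big)\quad\forall v\in V_h.
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\|v\|+\tau\|Av\|=1$ and extend $v$ by zero to $\R^n$. By \eqref{eq:localcoer}, $\tau\sum_T\sD_T\lesssim\tau(Av,v)\le1$. Lemma~\ref{lem:energy} with $\lambda=0$ then shows that the numbers $m_T=\tau\sE_T+\tau^2\|Av\|_T^2$ satisfy $\sum_Tm_T\lesssim1$.

Let $\vartheta\in(0,1)$ be small, put $r=\vartheta H$, and assume $9\eta\le\vartheta$. In particular $h\le r$. The constants below do not depend on $\vartheta$ or $\eta$.

\smallskip
\emph{Step 1: Translations.} If $w\in H^1(\O)$ is extended by zero and $|z|\le1$, then
\[
\|w-w(\cdot+z)\|_{\R^n}^2\lesssim|z|^2\|w\|_{H^1(\O)}^2+|z|\,\|w\|\,\|w\|_{H^1(\O)}.
\]
Indeed, the first term bounds the translation of a Sobolev extension of $w$. The second bounds the square integral of that extension over the strip of width $|z|$ around $\partial\O$. Taking $w=E_hv$ and using \eqref{eq:Eh2}, we get
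\begin{equation}\label{eq:translate}
\|v-v(\cdot+z)\|_{\R^n}^2\lesssim\vartheta\qquad\text{for }|z|\lesssim r.
\end{equation}

\emph{Step 2: Derivatives along the flow.} Let $\phi_r\ge0$ be a standard mollifier supported in $B(0,r)$, and put
\[
w=\phi_r*v,\qquad W=\phi_r*v^2,\qquad\fm(x)=r^{-n}\sum_{\dist(x,T)\le2r}m_T.
\]
Apply Lemma~\ref{lem:product} with $\Theta=\phi_r(x-\cdot)$. We have $|\Theta_T|+g_T\lesssim\vartheta^{-2}r^{-n}$, and both vanish unless $\dist(x,T)\le2r$. Since $\bz$ is Lipschitz,
\[
\bz(x)\cdot\nabla W(x)=-(\bz\cdot\nabla\Theta,v^2)+O(\fm(x)).
\]
Together with $0\le\sQ_T\lesssim\sE_T$, this gives
\begin{equation}\label{eq:Wflow}
\tau|\bz\cdot\nabla W(x)|\lesssim\vartheta^{-2}\fm(x)\quad\forall x\in\R^n.
\end{equation}

The bound \eqref{eq:Wflow} does not use the normalization, so it also holds for $v\pm b$ with any constant $b>0$. On an element without boundary faces we have $A1=\Pi_h\gamma$, and hence $m_T(v\pm b)\lesssim m_T(v)+b^2|T|$. We use $(v+b)^2-(v-b)^2=4bv$ and optimize over $b$ to obtain
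\begin{equation}\label{eq:wflow}
\tau|\bz\cdot\nabla w(x)|\lesssim\vartheta^{-2}\fm(x)^{\frac12}\quad\text{if }\dist(x,\R^n\setminus\O)>4r.
\end{equation}
Moreover, $H|\nabla w|\lesssim\vartheta^{-1}\fm^{\frac12}$ everywhere.

Let $C_1\ge1$ be the constant, depending only on $\O$, that appears in Step 4. Put $\fm^*(x)=\sup_{|x'-x|\le C_1r}\fm(x')$ and
\begin{gather*}
\fM(x)=\fm^*(x)+\frac1{\eta\tau}\int_{|s|\le2\eta\tau}\fm^*(X_sx)\,ds,\\
\mathfrak o(x)=r^{-n}\int_{|z|\le(C_1+1)r}|v(x)-v(x+z)|^2\,dz.
\end{gather*}
The flow is bi-Lipschitz, so $\int\fM\lesssim\int\fm^*\lesssim\sum_Tm_T\lesssim1$. By \eqref{eq:translate}, $\int\mathfrak o\lesssim\vartheta$. Jensen's inequality gives
\begin{equation}\label{eq:osc}
|v(x)-w(x')|^2\lesssim\mathfrak o(x)\quad\text{if }|x'-x|\le C_1r.
\end{equation}

\emph{Step 3: Interior cells.} Call $Q$ interior if $\dist(X_tx,\R^n\setminus\O)>5r$ for all $x\in Q$ and $|t|\le\eta\tau$. Let $x$ lie in such a cell. By Lemma~\ref{lem:metric}, $|X_tx-x_Q|\le3\eta H$ for some $|t|\le\eta\tau$. Put $x'=X_{-t}x_Q$. For $s$ between $0$ and $t$ we have $|X_sx'-X_sx|\le9\eta H\le r$, so \eqref{eq:wflow} applies at $X_sx'$. Integrate $\nabla w$ along the segment from $x$ to $x'$, and then along the streamline to $x_Q$. With \eqref{eq:osc} this yields
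\begin{equation}\label{eq:good}
|v(x)-w(x_Q)|^2\lesssim\mathf{o}(x)+\eta^2\vartheta^{-4}\fM(x).
\end{equation}

\emph{Step 4: The other cells.} Let $x$ lie in a cell that is not interior. By Lemma~\ref{lem:metric} and \eqref{eq:gronwall}, $\dist(X_tx,\R^n\setminus\O)\le6r$ for some $|t|\le2\eta\tau$. The exterior cone condition provides a point $y$ with $|y-X_tx|\lesssim r$ and $B(y,r)\cap\O=\emptyset$. Thus $W(y)=0$. Put $x'=X_{-t}y$. There is a constant $C_1$ such that $|X_sx'-X_sx|\le C_1r$ for $s$ between $0$ and $t$. Integrating \eqref{eq:Wflow} along this streamline gives
\[
|w(x')|^2\le W(x')=W(x')-W(y)\lesssim\eta\vartheta^{-2}\fM(x).
\]
By \eqref{eq:osc},
\begin{equation}\label{eq:bad}
|v(x)|^2\lesssim\mathfrak o(x)+\eta\vartheta^{-2}\fM(x).
\end{equation}

Finally, compare $v$ with the function that equals $w(x_Q)$ on each interior cell $Q$ and vanishes on the other cells. By \eqref{eq:good} and \eqref{eq:bad},
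\[
\|v-Pv\|^2\lesssim\vartheta+\eta^2\vartheta^{-4}+\eta\vartheta^{-2}.
\]
Choose first $\vartheta$ and then $\eta$ sufficiently small.
\end{proof}

\subsection{Localization property}

\begin{lemma}\label{lem:weighted}
There is a constant $\lambda_0>0$ such that, for admissible $\varphi$ and $|\lambda|\le\lambda_0$,
\[
\|e^{\lambda\varphi}v\|\le2\|e^{\lambda\varphi}(v+\tau Av)\|\quad\forall v\in V_h.
\]
\end{lemma}

\begin{proof}
Let $\psi=e^{\lambda\varphi}$ and $\Theta=\psi^2$. Then $g_T\lesssim|\lambda|\Theta_T$ and $\tau|\bz\cdot\nabla\Theta|\le2|\lambda|\Theta$. By Lemmas~\ref{lem:product} and~\ref{lem:energy} and \eqref{eq:localcoer},
\[
(Av,\Theta v)\ge(c-C|\lambda|)\sum_T\Theta_T\sD_T-C|\lambda|\big(\tau\|\psi Av\|^2+\tau^{-1}\|\psi v\|^2\big).
\]
For small $|\lambda|$ it follows that
\[
\|\psi(v+\tau Av)\|^2=\|\psi v\|^2+2\tau(Av,\Theta v)+\tau^2\|\psi Av\|^2\ge\tfrac14\|\psi v\|^2.\qedhere
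\]
\end{proof}

\begin{lemma}\label{lem:R}
Under the hypotheses of Lemma~\ref{lem:poincare}, the operator $R=(A+\tau^{-1}P)^{-1}$ satisfies $\|R\|\lesssim\tau$. Moreover, there is a constant $\lambda_1\in(0,1]$ such that, for all unions of cells $U$ and $U'$,
\begin{equation}\label{eq:decay}
\|\chi_UR\chi_{U'}\|+\|\chi_UR^t\chi_{U'}\|\lesssim\tau e^{-\lambda_1d_\tau(U,U')}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v=Rg$. Testing with $v$ gives $\|Pv\|^2\le\tau\|g\|\|v\|$. The equation gives $\tau\|Av\|\le\tau\|g\|+\|Pv\|$, so \eqref{eq:poincare} implies $\|v\|\lesssim\|Pv\|+\tau\|g\|$. Hence $\|v\|\lesssim\tau\|g\|$.

The function $\varphi_0=d_\tau(\cdot,U')$ satisfies $H|\nabla\varphi_0|\le1$ and $\tau|\bz\cdot\nabla\varphi_0|\le1$ almost everywhere. Its mollification $\varphi_1=\phi_H*\varphi_0$ satisfies
\[
|\varphi_1-\varphi_0|\le1,\qquad H|\nabla\varphi_1|+H^2|\nabla^2\varphi_1|\lesssim1,\qquad\tau|\bz\cdot\nabla\varphi_1|\le1+L\tau.
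\]
So a fixed positive multiple of $\varphi_1$ is admissible. Let $\bar\varphi=\varphi_0(x_Q)$ on each cell $Q$. Then $|\bar\varphi-\varphi_1|\le2$ on $\O$, and multiplication by $\bar\varphi$ preserves $V_h$ and commutes with $P$.

On the complexification of $V_h$ consider the entire function
\[
\Gamma(z)=e^{z\bar\varphi}(I+\tau A)^{-1}e^{-z\bar\varphi}.
\]
The imaginary part of $z$ contributes only unitary factors. By Lemma~\ref{lem:weighted}, $\Gamma$ is therefore uniformly bounded on a fixed strip around the imaginary axis. Cauchy's estimate gives $\|\Gamma(\lambda)-\Gamma(0)\|\lesssim|\lambda|$ for small real $\lambda$. From $\tau R^{-1}=(I+\tau A)-(I-P)$ we obtain
\begin{gather*}
\big(I-\Gamma(\lambda)(I-P)\big)\,e^{\lambda\bar\varphi}Re^{-\lambda\bar\varphi}=\tau\Gamma(\lambda),\\
\big(I-\Gamma(0)(I-P)\big)^{-1}=I+\tau^{-1}R(I-P).
\end{gather*}
The last operator is uniformly bounded. A Neumann series now shows that $\|e^{\lambda_1\bar\varphi}Re^{-\lambda_1\bar\varphi}\|\lesssim\tau$ for a small constant $\lambda_1$. Since $\bar\varphi=0$ on $U'$ and $\bar\varphi\ge d_\tau(U,U')$ on $U$, the bound for $R$ follows. Exchanging $U$ and $U'$ gives the bound for $R^t$.
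\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Accuracy and cost of the hierarchy}
Lemmas~\ref{lem:cells} and~\ref{lem:R} give $\|R_k\|\lesssim\tau_k$ for $k\le K$. On the last level, $\|R_{K+1}\|\le\gamma_0^{-1}\lesssim\tau_K\log N$. By Lemma~\ref{lem:identity},
\begin{equation}\label{eq:bounds}
\|Z_k\|\lesssim\tau_k,\qquad\|Z_k^{-1}\|\lesssim\min(\tau_k^{-1}\log N,N),\qquad\|D_k\|\lesssim\tau_k\log N.
\end{equation}
The last bound includes $k=0$. By \eqref{eq:Anorm}, $\|R_k^{-1}\|\lesssim\tau_*^{-1}\lesssim N$. In particular, the condition number of $R_1$ is bounded.

\begin{lemma}\label{lem:hier}
We have $\|\tilde D_k-D_k\|\le N^{-6}$ for $0\le k\le K$, and $\|\tilde R_k-R_k\|\le N^{-5}$ for $1\le k\le K+1$. The whole set-up, and each application of $\tilde R_k$ or $\tilde R_k^t$, has work $\tO(N)$ and depth $\tO(1)$. Applying $\tilde Z_k^\sharp$ or its transpose has work $\tO(\#\cP_k)$.
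\end{lemma}

\begin{proof}
The bound for $\tilde D_0$ follows from its definition. Suppose that the bound holds for $\tilde D_0,\dots,\tilde D_{k-1}$. Then \eqref{eq:sum} gives $\|\tilde R_k-R_k\|\le N^{-5}$. If $k\le K$, it follows that
\[
\|R_k-\hat R_k\|=\|(I-\tilde R_kR_k^{-1})^3R_k\|\lesssim N^{-12}.
\]
Let $g$ be the probe for the color of $Q$, so that $\|g\|\le N^{\frac12}$. Then
\[
(\tilde\Phi_k-\Phi_k)1_Q=\chi_{U_Q}(\hat R_k-R_k)g+\chi_{U_Q}R_k(g-1_Q)-\chi_{\O\setminus U_Q}R_k1_Q.
\]
We have $e^{-\lambda_1(\ell-2)}=N^{-12}$. By \eqref{eq:decay} and Lemma~\ref{lem:cells}(b), this column has norm $O(N^{\frac12-12})$. There are at most $N$ columns, so $\|\tilde\Phi_k-\Phi_k\|\lesssim N^{-11}$. The same bound holds for $\tilde\Psi_k-\Psi_k$ and $\tilde Z_k-Z_k$.

By \eqref{eq:bounds}, $\tilde Z_k$ has condition number $O(\log N)$, and $\|\tilde Z_k^\sharp-Z_k^{-1}\|\lesssim N^{-9}$. Hence $\|\tilde D_k-D_k\|\lesssim N^{-9}$. The constant is independent of $k$, so the induction closes for small $h$.

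By Lemma~\ref{lem:cells}(c), $\tilde\Phi_k$ and $\tilde\Psi_k$ have $\tO(N)$ nonzero entries, and $P_k\tilde\Phi_k$ has $\tO(\#\cP_k)$. A sparse matrix-vector product and a cellwise average have logarithmic depth. This proves the claims about applications. The set-up consists of Lemma~\ref{lem:cells} and $K\lesssim\log N$ stages, each with $\tO(1)$ such applications.
\end{proof}

\subsection{Global control and observation}

\begin{theorem}\label{thm:global}
Suppose that \eqref{eq:coer} and Assumption~\ref{ass} hold and that $\omega_c=\omega_o=\O$. For every $\beta>0$, the iteration \eqref{eq:iter} satisfies
\[
\trinorm{x-x_j}\le\tfrac12\trinorm{x-x_{j-1}},\qquad x=\fB^{-1}F.
\]
The set-up and each step have work $\tO(N)$ and depth $\tO(1)$, uniformly in $\varepsilon$, $h$ and $\beta$.
\end{theorem}

\begin{proof}
We first check that $M_\beta$ uses $\tO(1)$ Richardson steps. If $\mu\tau_1>1$, then $G_\beta$ has bounded condition number by \eqref{eq:Anorm}. Otherwise
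\begin{align*}
\|(A+\mu I)R_k\|&=\|I+(\mu I-\tau_k^{-1}P_k)R_k\|\lesssim1,\\
\|R_k^{-1}(A+\mu I)^{-1}\|&\le1+\frac{2}{\tau_k(\mu+\gamma_0)}\lesssim\log N,
\end{align*}
because either $\mu\tau_k>\frac12$ or $k=K$. Replacing $R_k$ by $\tilde R_k$ perturbs $(A+\mu I)R_k$ by $O(N^{-4})$. The cost bounds now follow from Lemma~\ref{lem:hier}.

In both cases $\|I-G_\beta M_\beta\|\le N^{-20}$. The condition number of $G_\beta$ is $O(N)$. Hence both $G_\beta M_\beta$ and $M_\beta G_\beta$ are within $\frac1{20}$ of the identity. As in \cite{PW}, the inequality $(Av,v)\ge0$ implies
\[
\tfrac12\|G_\beta v\|^2\le\|v\|^2+\beta\|Av\|^2\le\|G_\beta v\|^2,
\]
and the same holds for the transposes. By \eqref{eq:graph}, the squared singular values of $\fB\diag(M_\beta^t,M_\beta)$ lie in $[\frac12(\frac{19}{20})^2,(\frac{21}{20})^2]$. They are the eigenvalues of the symmetric operator $\fB\fC^{-1}\fB^t$. Therefore $\|I-\frac43\fB\fC^{-1}\fB^t\|\le\frac12$. This last operator maps $\fB(x-x_{j-1})$ to $\fB(x-x_j)$.
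\end{proof}

\subsection{Convergence of the $W$-cycle algorithm}

\begin{lemma}\label{lem:wcycle}
Let $\tilde S=S_0+\dots+S_K$. Then $\|I-\fW(I+\tilde S)\|\le\frac14$ and $\|\fW\|\le\frac54$.
\end{lemma}

\begin{proof}
Let $x\in\cH$ and $g=(I+\tilde S)x$. While $\fW g$ is computed, level $k$ is called $M_k=2^kM$ times. Denote its outputs by $a_k^1,\dots,a_k^{M_k}$, and put $a_k^0=a_k^{-1}=0$. Let
\[
F_k^m=\nu_ka_k^{m-1}-S_k(2a_k^{m-1}-a_k^{m-2})\in\cH_k.
\]
Number the calls on level $K$ by $t=1,\dots,M_K$, and let $m_k(t)=\lceil2^{k-K}t\rceil$ be the enclosing call on level $k$. In that call, $r=\pi_k(g+\sum_{i\le k}F_i^{m_i(t)})$. Define $x_t\in\cH$ by
\[
\Big(I+\sum_k\nu_k\pi_k\Big)x_t=g+\sum_kF_k^{m_k(t)}.
\]
Put $\pi_{K+1}=0$. The operator on the left is multiplication by $\rho_k$ on the range of $\pi_k-\pi_{k+1}$. Downward induction on $k$ shows that $a_k^m$ is the mean of $\pi_kx_t$ over all $t$ with $m_k(t)=m$. In particular, $\fW g$ is the mean of all the $x_t$.

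Put $e_t=x_t-x$ and $b_k^m=a_k^m-\pi_kx$. Then
\begin{equation}\label{eq:err}
e_t+\sum_k\big[\nu_k(\pi_ke_t-b_k^{m-1})+S_k(2b_k^{m-1}-b_k^{m-2})\big]_{m=m_k(t)}=0.
\end{equation}
Take the inner product with $e_t$ and average over $t$. Fix $k$, drop it from $b_k^m$, and put $\Delta^m=b^m-b^{m-1}$, so that $\Delta^0=0$. By Jensen's inequality, level $k$ contributes at least
\begin{equation}\label{eq:contrib}
\frac1{M_k}\sum_{m=1}^{M_k}\big[\nu_k(\Delta^m,b^m)+(S_k(b^m-\Delta^m+\Delta^{m-1}),b^m)\big].
\end{equation}
The first terms in the brackets add up to
\[
2^k\Lambda\Big(\|b^{M_k}\|^2-\|b^0\|^2+\sum_m\|\Delta^m\|^2\Big).
\]
By skew-symmetry and telescoping, the second terms add up to
\[
-(S_k\Delta^{M_k},b^{M_k})+\sum_{m=2}^{M_k}(S_k\Delta^{m-1},\Delta^m)\ge-2^k\Lambda\Big(\|b^{M_k}\|^2+\sum_m\|\Delta^m\|^2\Big).
\]
Since $b^0=-\pi_kx$, the quantity \eqref{eq:contrib} is at least $-(\Lambda/M)\|x\|^2$. Thus \eqref{eq:err} gives
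\[
\|\fW g-x\|^2\le\frac1{M_K}\sum_t\|e_t\|^2\le\frac{(K+1)\Lambda}{M}\|x\|^2\le\frac1{16}\|x\|^2.
\]
The bound for $\|\fW\|$ follows because $I+\tilde S$ is invertible and $\|x\|\le\|g\|$.
\end{proof}

\begin{theorem}\label{thm:local}
Suppose that \eqref{eq:coer}, Assumption~\ref{ass} and \eqref{eq:slow} hold and that $\beta\ge\tau_*^2$. Let $\omega_c$ and $\omega_o$ be arbitrary measurable subsets of $\O$. Then \eqref{eq:Lambda} holds with $\Lambda\approx\log N$. With this choice,
\begin{equation}\label{eq:localcontr}
\|I-\fW(I+\fS[A^{-1}])\|\le\tfrac12,
\end{equation}
and the set-up and each application of $\fW$ have work $\tO(N)$. For every $\delta\in(0,1)$, a control $u\in\chi_cV_h$ with
\[
\cJ_h(u)-\cJ_h(\bar u)\le\delta^2\|y_d\|_{L_2(\omega_o)}^2
\]
can be computed with total work $\tO(N\log^2(2/\delta))$. All bounds are uniform in $\varepsilon,h,\beta,\omega_c$ and $\omega_o$.
\end{theorem}

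\begin{proof}
By \eqref{eq:bounds} and Lemma~\ref{lem:hier}, $\|S_k\|\le\tau_*^{-1}\|\tilde D_k\|\lesssim2^k\log N$. So we can take $\Lambda\approx\log N$, and then $M\lesssim\log^2N$.

We have $\tilde S=\fS[\tilde R_{K+1}]$. If $\|G-A^{-1}\|\le N^{-5}$, then $\|\fS[G]-\tilde S\|\lesssim N^{-4}$. Lemma~\ref{lem:wcycle} therefore gives
\begin{equation}\label{eq:Gcontr}
\|I-\fW(I+\fS[G])\|\le\tfrac12.
\end{equation}
The choice $G=A^{-1}$ proves \eqref{eq:localcontr}.

Next we count operations. A cell of $\cP_k$ lies in exactly one cell of each coarser partition. By Lemma~\ref{lem:cells}(c), $\cH_k$ is therefore an orthogonal sum over the cells of $\cP_k$ of spaces spanned by $\tO(1)$ known functions. We orthonormalize these functions cell by cell and discard the dependent ones. This needs only the weighted element mass matrices and has work $\tO(N)$.

In these bases, the matrices of $\chi_c\tilde\Psi_k$, of $\chi_o\tilde\Phi_k$ and of the inclusion $\cH_{k+1}\subset\cH_k$ have $\tO(\#\cP_k)$ nonzero entries. They are assembled with work $\tO(N)$. Hence a call on level $k\ge1$, excluding its recursive calls, has work $\tO(\#\cP_k)$. A call on level $0$ has work $\tO(N)$. By Lemma~\ref{lem:count}(c), $\#\cP_k\lesssim2^{-k}N$. Since level $k$ is called $2^kM$ times, one application of $\fW$ has work $\tO(N)$.

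Finally, apply $O(\log(2/\delta))$ steps of defect correction for $A$, preconditioned by $\tilde R_{K+1}$. This defines a linear operator $G$ with $\|G-A^{-1}\|\le\delta N^{-5}$. Both $G$ and $G^t$ can be applied with work $\tO(N\log(2/\delta))$. The operators $I+\fS[G]$ and $I+\fS[A^{-1}]$ have inverses of norm at most one. So the solution of $(I+\fS[G])x=f$ is within $C\delta N^{-4}\|f\|$ of the solution $\bar x$ of \eqref{eq:skew}.

Starting from zero, perform $O(\log(N/\delta))$ steps of
\[
x\leftarrow x+\fW(f-x-\fS[G]x).
\]
By \eqref{eq:Gcontr}, the result $x=(x_1,x_2)$ satisfies $\|x-\bar x\|\le\delta N^{-2}\|f\|$. For $u=\beta^{-\frac12}x_1$ we obtain
\begin{align*}
\cJ_h(u)-\cJ_h(\bar u)&=\tfrac12\|\chi_oA^{-1}\Pi_h(u-\bar u)\|^2+\tfrac\beta2\|u-\bar u\|^2\\
&\le\tfrac12(1+\beta^{-1}\gamma_0^{-2})\|x-\bar x\|^2\le\delta^2\|f\|^2,
\end{align*}
because $\beta^{-1}\lesssim N^2$. It remains to note that $\|f\|\le\|y_d\|_{L_2(\omega_o)}$.
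\end{proof}

\begin{remark}
We record two consequences.
\begin{itemize}
\item[1.] Under \eqref{eq:coer} and Assumption~\ref{ass}, Lemma~\ref{lem:hier} gives a deterministic solver for the state equation itself. It has nearly linear total work and polylogarithmic depth, and it needs no downwind ordering.
\item[2.] For pointwise control constraints, each step of an active set method is a problem of our type in which $\omega_c$ is the current inactive set. Under its hypotheses, Theorem~\ref{thm:local} bounds the cost of the step independently of that set. The hierarchy of Section~\ref{sec:hier} is computed only once. We make no claim about the number of steps.
\end{itemize}
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

Under Assumption~\ref{ass}, one hierarchy of flow-adapted cells gives a robust parallel solver for advection-dominated control problems with global control and observation. If in addition $\beta\ge\tau_*^2$ and \eqref{eq:slow} holds, it gives a solver of nearly linear work for all control and observation sets.

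These are asymptotic results in exact arithmetic. The constants and the powers of $\log N$ are large and have not been optimized, and we report no numerical experiments. For $\varepsilon\ll h$, the analysis covers neither the centered scheme nor the plain upwind scheme on meshes that are not transversal. For local control and observation, we treat neither the range $\beta\ll\tau_*^2$ nor polylogarithmic depth.

\appendix

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

Let $\xi=\Theta v-\Pi_h(\Theta v)$. Then $(Av,\Theta v)=a_h(v,\Theta v)-a_h(v,\xi)$. We use throughout that
\begin{equation}\label{eq:scales}
h\le H,\qquad\tau\le1,\qquad(\varepsilon\tau)^{\frac12}\le H,\qquad(h^3\tau)^{\frac12}\le H^2.
\end{equation}

\emph{The term $a_h(v,\Theta v)$.} Since $\Theta$ is continuous, integration by parts gives
\[
a_h^{\rm ar}(v,\Theta v)=-\tfrac12(\bz\cdot\nabla\Theta,v^2)+((\gamma-\tfrac12\nabla\cdot\bz)\Theta,v^2)+\tfrac12(|\bz\cdot\bn|\Theta,v^2)_{\partial\O}.
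\]
Hence $a_h(v,\Theta v)+\frac12(\bz\cdot\nabla\Theta,v^2)$ equals $\sum_T\sQ_T$ with the factor $\Theta$ inserted in each integral, plus
\[
\varepsilon\sum_T(\nabla v,v\nabla\Theta)_T-\varepsilon\sum_{e\in\cE_h}(\{v\}\bn\cdot\nabla\Theta,[v])_e+\kappa'h^2\sum_{e\in\cE_h^i}([\nabla v],[v]\nabla\Theta)_e.
\]
The last expression is bounded by
\[
C\sum_Tg_T\big(\varepsilon H^{-1}\|v\|_T|v|_{1,T}+hH^{-1}\sJ_T\big)\lesssim\sum_Tg_T\sE_T.
\]
On $T$ we have $|\Theta-\Theta_T|\le g_T$. The absolute values of the integrands in $\sQ_T$ have integrals $O(\sE_T)$. So replacing $\Theta$ by $\Theta_T$ causes an error $O(g_T\sE_T)$.

\emph{The term $a_h(v,\xi)$.} Since $v$ is linear on $T$, standard approximation and trace estimates give
\[
\|\xi\|_T+h\|\nabla\xi\|_T+h^{\frac12}\|\xi\|_{\partial T}+h^{\frac32}\|\nabla\xi\|_{\partial T}\lesssim h^2|\Theta v|_{H^2(T)}\lesssim\hat g_T\frac{h^2}{H^2}(\tau\sE_T)^{\frac12}.
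\]
Here the traces are taken from $T$, and $\hat g_T$ is the maximum of $H|\nabla\Theta|+H^2|\nabla^2\Theta|$ over $T$ alone. We estimate the contribution of $\xi|_T$.

The constant $\bz_T\cdot\nabla v$ is orthogonal to $\xi$ on $T$. So the volume term of $a_h^{\rm ar}$ is
\[
((\bz-\bz_T)\cdot\nabla v+\gamma v,\xi)_T=O(\|v\|_T\|\xi\|_T)=O(\hat g_T\sE_T).
\]
The face terms of $a_h^{\rm ar}$ and $s_h$ are bounded by
\[
C(\sJ_T+\sD_T)^{\frac12}\big(\|\xi\|_{\partial T}+h\|\nabla\xi\|_{\partial T}\big)\lesssim\hat g_T\frac{(h^3\tau)^{\frac12}}{H^2}\sE_T.
\]
With $T'$ running over $T$ and its face neighbors, the contribution to $\varepsilon a_h^{\rm sip}$ is bounded by
\[
C\varepsilon\Big(\sum_{T'}|v|_{1,T'}^2\Big)^{\frac12}\hat g_T\frac{h}{H^2}(\tau\sE_T)^{\frac12}\lesssim\hat g_T\frac{h(\varepsilon\tau)^{\frac12}}{H^2}\sum_{T'}\sE_{T'}.
\]
Now sum over $T$, using \eqref{eq:scales} and $\hat g_T\le g_{T'}$.\qed

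\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

Put $\varrho_0=\eta/100$, and note that $H(\tau_k)\ge C_0^{\frac14}h$.

\smallskip
\emph{Step 1: The flow.} For $t_i=2^ih\le1/L$ we approximate the displacement $X_{t_i}x-x$ by a function $\xi_i$ that is piecewise constant on a Cartesian grid of size $h$. It vanishes outside a fixed box containing the support of $\bz$. At the centers of the grid cubes we set
\[
\xi_0=h\bz,\qquad\xi_{i+1}(x)=\xi_i(x)+\xi_i(x+\xi_i(x)).
\]
The exact displacement has Lipschitz constant at most $2Lt_i$. So the maximum errors satisfy $\delta_0\lesssim h^2$ and $\delta_{i+1}\le2(1+Lt_i)\delta_i+Ct_ih$. This gives $\delta_i\lesssim(i+1)t_ih$. Negative times are treated in the same way. These tables need work $\tO(N)$ and depth $\tO(1)$.

For $|t|\le1/L$, we compose the tables along the binary expansion of $\lfloor|t|/h\rfloor$. This computes $X_tx$ in $O(\log N)$ operations, with error $O(h+|t|h\log N)$. Let $\varrho_0\le\varrho\le8\ell$ and $|t|\le\varrho\tau_k$. Since $\tau_k\log N\le1$, the error is at most $Ch(1+\varrho)$, where $C$ does not depend on $C_0$. We fix $C_0$ so large that this is at most $\varrho H(\tau_k)$ for all such $\varrho$, and that $h\le\varrho_0H(\tau_k)$.

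\smallskip
\emph{Step 2: Neighbor graphs.} Let $\cN$ be separated at scale $\tau=\tau_k$, and let $\varrho$ be as above. For each $x\in\cN$, sample $[-\varrho\tau,\varrho\tau]$ at the multiples of $\varrho H/(3|\bz(x)|)$, or only at $0$ if $\bz(x)=0$. Join $x$ to all other points of $\cN$ within Euclidean distance $5\varrho H$ of one of the computed points $X_tx$.

By Lemma~\ref{lem:metric} and \eqref{eq:gronwall}, the resulting undirected graph $\mathcal G(\cN,\varrho)$ contains every pair with $d_k\le\varrho$, and only pairs with $d_k\le7\varrho$. By Lemma~\ref{lem:count}(a) its degree is $\tO(1)$. By Lemma~\ref{lem:count}(b) there are $O(N)$ samples in total. Sort $\cN$ into cubes of side $\varrho H$. Each cube contains $\tO(1)$ points, and each sample inspects $O(1)$ cubes. So the graph is found with work $\tO(N)$ and depth $\tO(1)$.

We use the following result of \cite{GPS}. A graph with $m$ vertices and maximum degree $\Delta$ can be properly colored with $\Delta+1$ colors, deterministically, in depth $(\Delta\log m)^{O(1)}$ and work $m(\Delta\log m)^{O(1)}$. Going through the color classes in turn then yields a maximal independent set.

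\smallskip
\emph{Step 3: Cells.} Let $\cN_1$ be the set of barycenters. It is separated, because $\tau_1+H(\tau_1)\lesssim h$. Each element lies within $d_1$-distance $\varrho_0$ of its barycenter.

Suppose that $\cP_{k-1}$ and its set of centers $\cN_{k-1}$ have been constructed. By \eqref{eq:double}, $\cN_{k-1}$ is also separated at scale $\tau_k$. Let $\cN_k$ be a maximal independent set in $\mathcal G(\cN_{k-1},\varrho_0)$, formed at scale $\tau_k$. Its points are more than $\varrho_0$ apart, so the separation constant does not deteriorate with $k$. Merge the cell of each unselected center into the cell of a selected neighbor. This defines $\cP_k$.

Let $r_k$ be the largest $d_k$-distance from a center to a point of its cell. By \eqref{eq:double}, $r_k\le7\varrho_0+2^{-\frac14}r_{k-1}$. By induction $r_k\le50\varrho_0=\eta/2$, which proves (a).

\smallskip
\emph{Step 4: Patches and colors.} Let $U_Q$ be the union of $Q$ and its neighbors in $\mathcal G(\cN_k,\ell)$, and take the colors from a coloring of $\mathcal G(\cN_k,8\ell)$. The centers outside $U_Q$ are more than $\ell$ from $x_Q$, and those inside are at most $7\ell$ from it. Distinct centers of the same color are more than $8\ell$ apart. This proves (b), and the degree bounds prove (c).\qed

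\end{document}
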